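# Sharp mean square constants in the Hungarian construction for the sequential empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the supremum over the index set stands outside the expectation, finding the best coupling of the uniform sequential empirical process with the Kiefer-Müller process is a minimax problem. We solve it asymptotically for squared loss. For the classical processes on the unit square, the minimax mean square error is asymptotic to $\log^2 n/(24\sqrt3\,\pi^2 n)$. For the empirical process at a single sample size it is asymptotic to $\log n/(12\sqrt3\,\pi n)$. For function classes bounded in a Hölder space of exponent greater than one, $n$ times the error converges to a constant given by a variational formula.

Consider independent observations $x_1,x_2,\dots$ from the uniform law on $[0,1]$, and independent standard Brownian bridges $B_1,B_2,\dots$. For a bounded measurable function $f$ on the unit square put

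$$\widehat G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(i/n,x_i)-\int_0^1f(i/n,t)\,dt\Big),\qquad K_n(f)=\sum_{i=1}^n\int_0^1f(i/n,t)\,dB_i(t).$$

For the indicator of $[0,s]\times[0,t]$, where $s$ is always a multiple of $1/n$, the first expression is the sequential empirical process $\widehat G_n(s,t)$, and $n^{-1/2}K_n$ is the Kiefer-Müller process $K(s,t)$. A *coupling* is a joint law of $(x_i)_{i\le n}$ and $(B_i)_{i\le n}$.

Komlós, Major and Tusnády [8] found a coupling for which $\sup_{s,t}|\widehat G_n(s,t)-K(s,t)|$ is of order at most $n^{-1/2}\log^2n$, with an exponential tail. Detailed proofs are in Castelle and Laurent-Bonvalot [4]. Motivated by the comparison of experiments, Jähnisch and Nussbaum [6] moved the supremum outside the probability. They obtained the order $n^{-1/2}\log^7n$ for every function in a Lipschitz ball.

With the supremum outside, the quality of a coupling is measured like the maximal risk of an estimator. This suggests a question familiar from nonparametric estimation. What is the asymptotic value, constant included, of

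$$\mathcal R_n(\mathcal F)=\inf\ \sup_{f\in\mathcal F}E\big(\widehat G_n(f)-n^{-1/2}K_n(f)\big)^2,$$

where the infimum is over all couplings? For the classical index sets the answer has a closed form.

**Theorem 1** *As $n\to\infty$, with the infima taken over all couplings,*

$$\inf\ \sup_{s,t}E\big(\widehat G_n(s,t)-K(s,t)\big)^2\sim c_2\frac{\log^2n}{n},\qquad c_2=\frac1{24\sqrt3\,\pi^2},\tag{0.1}$$

$$\inf\ \sup_{t}E\big(\widehat G_n(1,t)-K(1,t)\big)^2\sim c_1\frac{\log n}{n},\qquad c_1=\frac1{12\sqrt3\,\pi}.\tag{0.2}$$

Relation (0.2) concerns the ordinary empirical process and a Brownian bridge. Thus serving all sample sizes up to $n$ with one coupling multiplies the mean square error by $(\log n)/(2\pi)$, asymptotically. By Minkowski's inequality, (0.1) also gives $\mathcal R_n(\mathcal F)$ for the class of functions $f(s,t)=\mu([s,1]\times[t,1])$, where $\mu$ is a signed measure of total variation at most one.

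The error of an optimal coupling can itself be identified. Write $D_n=\sqrt n\,\widehat G_n-K_n$ for the unnormalized error. For $k,l,m\in\mathbb R^d$ with $d\in\{1,2\}$, put

$$[k]=k_1\cdots k_d,\qquad \omega(l,m)=[l]^2+[m]^2+[l+m]^2,$$

and let $\Lambda=\{k\in\mathbb Z^d:1\le|[k]|\le n/\log^4n\}$. Now take $d=2$, $e_k(s,t)=\exp(2\pi\mathrm i(k_1s+k_2t))$ and $Y_k=n^{-1/2}K_n(\bar e_k)$, and define

$$\Gamma_n=-\frac1{8\pi^2}\sum_{l,\,m,\,l+m\in\Lambda}\frac{[l+m]}{\omega(l,m)}\,Y_lY_m\,e_{l+m},\qquad \|g\|_n^2=\frac1n\sum_{i=0}^{n-1}\int_0^1|g(i/n,t)|^2dt .$$

**Theorem 2** *For every sequence of couplings with $\sup_{s,t}ED_n(s,t)^2=O(\log^2n)$,*

$$E\|D_n\|_n^2=c_2\log^2n+E\|D_n-\Gamma_n\|_n^2+o(\log^2n).$$

Hence all couplings that attain (0.1) have the same error to first order in this norm, namely the quadratic functional $\Gamma_n$ of the Gaussian process.

We turn to smooth classes. Neither process changes when a function of $s$ is added to $f$, so we work in the space $H$ of square integrable functions with $\int_0^1f(s,t)\,dt=0$. For a probability measure $\nu$ on a bounded subset of $H$, let $\lambda_k$ be the positive eigenvalues of $\int f\otimes f\,d\nu(f)$, with orthonormal eigenfunctions $\psi_k$. Put

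$$\Phi(\nu)=\frac16\sum_{k,l,m}\frac{\kappa_{klm}^2}{\lambda_k^{-1}+\lambda_l^{-1}+\lambda_m^{-1}},\qquad \kappa_{klm}=\int_{[0,1]^2}\psi_k\psi_l\psi_m .$$

**Theorem 3** *Let $\mathcal F\subset H$ be nonempty, uniformly closed, and bounded in the Hölder space $C^\alpha([0,1]^2)$ for some $\alpha\in(1,2)$. Then*

$$\lim_{n\to\infty}n\,\mathcal R_n(\mathcal F)=\sup_\nu\Phi(\nu)<\infty,$$

*where $\nu$ ranges over the Borel probability measures on $\mathcal F$.*

The measure $\nu$ plays the part of a prior distribution. Theorem 3 does not cover the exponent $\alpha=1$ of [6]. All three theorems concern squared loss, and we claim no exponential tail bounds.

The closest earlier result is that of Rio [9], who determined the asymptotic Wasserstein constants for sums of i.i.d. real variables. For a single nonzero function, Theorem 3 gives his nonlattice constant $(\int f^3)^2/(18\|f\|_2^4)$. Bonis [3] obtained an upper bound of this type in fixed dimension, and Ruan [10] bounds the mean square errors of all coordinates under one coupling in Hilbert space. For empirical processes, rates with the supremum inside are studied in [5], [7] and [13], and Beck [2] proved lower bounds. We know of no earlier determination of the constants in Theorem 1.

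Our upper bounds use the conditional scheme of [8] and [4], with a large base in place of the base two. The quantile transformation is replaced by a multivariate Cornish-Fisher map. Such a map is not unique, and choosing it well produces the constants. We round partial sums rather than counts, as in error diffusion, so that lattice effects become negligible. The lower bounds linearize a transport problem and smooth it by a semigroup, an idea used for the matching problem in [1].

We begin with the finite-dimensional coupling. Fix an integer $b\ge2$ and consider real arrays indexed by $\{1,\dots,b\}^d$, with the Euclidean scalar product. Products of arrays are entrywise, and $\sum z$ is the sum of the entries of $z$. For $u\in\{0,\dots,b\}^d$ let $h_u$ be the indicator of $\{u':u'\le u\}$.

Let $V_1=\{z\in\mathbb R^b:\sum z=0\}$. Let $V$ be one of the spaces $V_1$, $V_2=V_1\otimes V_1$ and $\mathbb R^b\otimes V_1$, with orthogonal projection $\Pi$. As coordinates on $V$ we use those partial sums $\langle h_u,\cdot\rangle$ that do not vanish identically. An array in $V$ has integer entries exactly when its coordinates are integers.

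Call a bilinear map $Q:V\times\mathbb R^{b^d}\to V$ *admissible* if

$$\langle z,Q(z,z)\rangle=\tfrac16\textstyle\sum z^3,\qquad\langle z,Q(z,y)\rangle=\tfrac14\sum yz^2\qquad(z\in V,\ y\perp V).$$

An example is $Q(z,z'+y)=\Pi(zz'/6+zy/4)$, where $z'\in V$. A *table* is a random array $N$ of nonnegative integers, confined to a coset of $V$, with probabilities proportional to $1/\prod_uN_u!$ on that coset. Given $M>0$, write $N=M+\sqrt M(y+w)$, where $y\perp V$ is nonrandom and $w\in V$.

**Lemma 1** *Fix $b$ and an admissible $Q$. Every table with $|y|\le\log M$ can be coupled with a standard normal vector $Z$ in $V$ so that*

$$\sqrt M(w-Z)=Q(Z,Z)-EQ(Z,Z)+2Q(Z,y)+\tfrac12\Pi(y^2)-U+o(1).$$

*Here $U\in V$ has independent centered coordinates bounded by one. The last term tends to zero in $L^2$ as $M\to\infty$, uniformly over such tables.*

**Proof.** Put $v(z)=Q(z,z)-EQ(Z,Z)+2Q(z,y)+\frac12\Pi(y^2)$ and $P(z)=\frac16\sum(y+z)^3$. We claim that on $V$

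$$\langle z,v(z)\rangle-\operatorname{div}v(z)=P(z)+\text{const}.\tag{0.3}$$

The last two terms of $v$ give the terms of $P$ that involve $y$, up to a constant. The first two give $\frac16\sum z^3$ plus a linear function. They form a centered field, so by Gaussian integration by parts this sum is orthogonal to all linear functions of $Z$. The same is true of $\sum Z^3$, because the entries of $Z$ have equal variances and arrays in $V$ sum to zero. The linear function therefore vanishes, which proves (0.3).

Let $\varepsilon=M^{-1}\log^CM$ with $C$ large, and let $\mathbb B$ be the ball of radius $\log^2M$ in $V$. The law of $N$ is that of independent Poisson variables of mean $M$, conditioned on the coset. Since $\sum N$ is fixed, Stirling's formula shows that for $w\in2\mathbb B$ the probabilities are proportional to $g(w)(1+O(\varepsilon))$, where

$$g(w)=\exp\big(-|w|^2/2+M^{-1/2}P(w)\big).$$

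It also shows that a lattice point with $w=O(M^{-1/2})$ has Poisson probability at least $\exp(-C\log^2M)$. The arrays with $w\notin\frac12\mathbb B$ have Poisson probability at most $\exp(-c\log^4M)$. Their conditional probability is thus *negligible*, that is, smaller than every negative power of $M$.

Let $U$ be independent of $N$, with independent coordinates of density $(1-|x|)_+$, and put $w'=w+M^{-1/2}U$. The density of $w'$ is proportional to the multilinear interpolant of the probabilities of $w$. The mesh is $O(M^{-1/2})$, and on $2\mathbb B$ the second derivatives of $g$ are bounded by $g$ times a power of $\log M$. Hence on $\mathbb B$ this density is proportional to $g(1+O(\varepsilon))$.

The map $\Psi(z)=z-M^{-1/2}v(z)$ is $C^1$-close to the identity on $\mathbb B$. It is therefore a diffeomorphism from $\mathbb B$ onto a set containing $\frac12\mathbb B$. If $\varphi$ is the standard normal density, (0.3) shows that $\varphi(\Psi)\det\nabla\Psi$ is also proportional to $g(1+O(\varepsilon))$ on $\mathbb B$.

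Let $Z'=\Psi(w')$ if $w'\in\mathbb B$, and let $Z'$ be an independent standard normal vector otherwise. The density of $Z'$ is $\varphi(1+O(\varepsilon))$ on $\Psi(\mathbb B)$, the normalization being fixed by integration, and it is at most $\varphi$ elsewhere. Its $\chi^2$ divergence from $\varphi$, and hence its relative entropy, is $O(\varepsilon^2)$. Talagrand's inequality [12] bounds the squared quadratic Wasserstein distance to the standard normal law by twice the relative entropy. So there is a standard normal $Z$ with $E|Z'-Z|^2=O(\varepsilon^2)$.

If $w'$ and $Z$ lie in $\mathbb B$, then

$$\sqrt M(w-Z)=v(w')-U+\sqrt M(Z'-Z),$$

and $|v(w')-v(Z)|$ is at most $|Z'-Z|+M^{-1/2}$ times a power of $\log M$. The complementary event is negligible, and all the variables have fourth moments bounded by a power of $M$. ∎

The constants come from the following integral. For $l,m\in\mathbb R^d$ put $\rho_j=\max(|l_j|,|m_j|)$. If each of three nonnegative numbers is at most the sum of the other two, then two of them are at least half the largest. Since $d\le2$, one of the vectors $l,m,l+m$ is large in this sense in every coordinate. Therefore

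$$\omega(l,m)\ge4^{-d}[\rho]^2.\tag{0.4}$$

The *shell* with radii $r_j\in\{1,2,4,\dots\}$ is the set of $(l,m)$ with $r_j/2<\rho_j\le r_j$ for all $j$. On every shell,

$$\int\frac{dl\,dm}{\omega}=3\int\frac{[l+m]^2}{\omega^2}\,dl\,dm=6(2\pi)^{2d}\,d!\,c_d\,(\log2)^d.\tag{0.5}$$

To see this, substitute $m_j=a_jl_j$. Integration in $l_j$ gives a factor $2\log2$, whichever norm of $(l_j,m_j)$ is used to define the shell. Using the norm $\max(|l_j|,|m_j|,|l_j+m_j|)$ gives the first equality by symmetry. For $d=1$ the remaining integral is $\int da/(2+2a+2a^2)=\pi/\sqrt3$. For $d=2$ it is

$$\iint\frac{da\,da'}{1+a^2a'^2+(1+a)^2(1+a')^2}=\int\frac{\pi\,da}{1+a+a^2}=\frac{2\pi^2}{\sqrt3},$$

because $a^2+(1+a)^2+a^2(1+a)^2=(1+a+a^2)^2$. This proves (0.5).

**Lemma 2** *For $V=V_d$ there are admissible maps $Q$ such that, as $b\to\infty$ and uniformly in $u$,*

$$\operatorname{Var}\langle h_u,Q(Z,Z)\rangle\le(d!\,c_d+o(1))\log^db,\qquad E\langle h_u,Q(Z,y)\rangle^2=O(\log^{d-1}b).$$

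*Here $y\perp V$ is any random array, independent of $Z$, with $E\langle a,y\rangle^2\le|a|^2$ for all $a$.*

**Proof.** Let $\phi_k$, $k\in\{0,\dots,b-1\}^d$, be the orthonormal basis obtained by normalizing $\prod_j\cos(\pi k_j(u_j-\frac12)/b)$. The $\phi_k$ with all $k_j>0$ span $V$. For $k\in\mathbb Z^d$ put

$$\sigma_k=\prod_j2b\sin\frac{\pi k_j}{2b},\qquad\mu_k=\sigma_k^2.$$

Let $\mathcal L$ be the operator with $\mathcal L\phi_k=\mu_k\phi_k$, and define

$$Q(\phi_l,\phi_m)=\tfrac12\mathcal L(\mathcal L+\mu_l+\mu_m)^{-1}(\phi_l\phi_m)\qquad(\phi_l\in V).$$

Then $\langle\phi_k,Q(\phi_l,\phi_m)\rangle=\frac12\mu_k(\mu_k+\mu_l+\mu_m)^{-1}\sum\phi_k\phi_l\phi_m$. Symmetrizing in $k,l,m$, or in $k,l$ when $\mu_m=0$, shows that $Q$ is admissible.

For every integer vector $k$, the above product of cosines is zero or an eigenvector of $\mathcal L$ with eigenvalue $\mu_k$. Expand $\phi_l\phi_m$ into such products and take partial sums. With $t_j=u_j/b$ and $k_j=l_j+\eta_jm_j$, we get

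$$C_{lm}:=\langle h_u,Q(\phi_l,\phi_m)\rangle=\frac12\sum_{\eta\in\{\pm1\}^d}\frac{\sigma_k}{\mu_k+\mu_l+\mu_m}\prod_j\sin(\pi k_jt_j),\tag{0.6}$$

with an extra factor $2^{-1/2}$ for each vanishing $m_j$.

The argument for (0.4) applies to the moduli of the sines in $\sigma_k,\sigma_l,\sigma_m$. It gives $\mu_k+\mu_l+\mu_m\ge[\rho]^2$, so the fraction in (0.6) is at most $1/[\rho]$ in modulus. The second quantity in the lemma is at most $\sum C_{lm}^2$, summed over the pairs in which some $m_j$ vanishes. This sum is $O(\log^{d-1}b)$.

The first quantity is $2\sum C_{lm}^2$, summed over positive $l,m$. Each shell contributes $O(1)$. Put $\delta_j=\min(t_j,1-t_j)$ and let $A$ be large. If $r_j\delta_j\le1/A$ for some $j$, the shell contributes $O(A^{-2})$, since $|\sin(\pi k_jt_j)|\le\pi|k_j|\delta_j$.

Suppose instead that $r_j\delta_j\ge A$ and $r_j\le b/A$ for all $j$. As $A\to\infty$, the fraction in (0.6), multiplied by $[r]$, is uniformly approximated by the continuous function $\pi^{-d}[l+\eta m]/\omega(l,\eta m)$ of the rescaled variables $l_j/r_j,m_j/r_j$. In $C_{lm}^2$, the product of the sines belonging to $\eta$ and $\eta'$ has constant term $2^{-d}1\{\eta=\eta'\}$. Each of its other terms contains a factor $\exp(\pm2\pi\mathrm il_jt_j)$ or $\exp(\pm2\pi\mathrm im_jt_j)$. The partial sums of such a factor are $O(1/\delta_j)=o(r_j)$, so these terms vanish in the limit. Summing over $\eta$ and positive $l,m$ accounts for a fraction $2^{-d}$ of the integral over the shell. By (0.5), the contribution tends uniformly to

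$$\frac12\cdot\frac{1}{4^d\pi^{2d}}\int\frac{[l+m]^2}{\omega^2}\,dl\,dm=d!\,c_d(\log2)^d.$$

There are $(\log_2b+O(1))^d$ shells, and only $O(\log A\,\log^{d-1}b)$ of them belong to neither case. Let $b\to\infty$ and then $A\to\infty$. ∎

**Proof of the upper bounds in Theorem 1.** Fix $b$. For (0.1) we may take $n=b^J$. Otherwise we couple up to the next power of $b$ and discard the surplus, which changes $\log n$ by $O(1)$.

A *block* of level $(p,q)$, with $0\le p<J$ and $q\ge0$, is a product $R=I\times T$ of left-open $b$-adic intervals of lengths $b^{-p}$ and $b^{-q}$. It is cut into $b\times b$ equal cells and carries the space $V_2$. A block of level $(-1,q)$ is a strip $(0,1]\times T$. It is cut into $b$ cells in the second variable and carries $V_1$. Let $N_R$ be the array that counts the points $(i/n,x_i)$ in the cells, and let $M$ be the common mean of its entries.

An array $a\in V$ defines a step function on $R$. These functions are centered in $t$ and are orthogonal for different blocks. On them, $\sqrt n\,\widehat G_n$ equals $\langle a,N_R\rangle$, and $K_n$ equals $\sqrt M\langle a,Z_R\rangle$ with independent standard normal vectors $Z_R$. We construct the $Z_R$ for the finitely many *large* blocks, those with $M\ge M_0(b)\ge1$. The bridges are then drawn from their conditional law given these vectors.

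Order the large blocks by $q$, then by $p$, breaking ties arbitrarily. The *past* of $R$ consists of the first $q$ digits of all the $x_i$ and of $N_{R'},Z_{R'}$ for the earlier blocks. For $p\ge0$ the digits determine one margin of $N_R$, and the block of level $(p-1,q)$ containing $R$ determines the other. Permuting the observations in $R$ does not affect the past. Conditionally, their next digits are thus in uniformly random order, and $N_R$ is a table. For $p=-1$ it is conditionally multinomial with equal probabilities, so again a table.

Using fresh randomization, draw $Z_R$ given $N_R$ as in Lemma 1, with the map of Lemma 2. If $|y|>\log M$, draw $Z_R$ independently instead. Each $Z_R$ is standard normal given its past, so the $Z_R$ are independent.

Let $\xi_R$ be $\Pi N_R-\sqrt MZ_R$, centered conditionally on the past. The $\xi_R$ are martingale differences. The term $\frac12\Pi(y^2)$ disappears in the centering. Lemma 2 applies because $\operatorname{Var}\langle a,N_R\rangle\le M|a|^2$, and the event $|y|>\log M$ is negligible by Bernstein's inequality. For $M_0(b)$ large enough we obtain

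$$E\langle h_u,\xi_R\rangle^2\le\beta_d(b),\qquad\text{where }\beta_d(b)\sim d!\,c_d\log^db\ \text{ as }b\to\infty.\tag{0.7}$$

Fix $(s,t)$. The $b$-adic martingale expansions give $1_{(0,s]}=\sum_{p=-1}^{J-1}g_p$, with $g_{-1}=s$, and $1_{(0,t]}-t=\sum_{q\ge0}g'_q$. All terms are bounded by one. Each product $g_p\otimes g'_q$ is supported on one block of level $(p,q)$. Its array is $\Pi a$, where $a$ is a convex combination of the $h_u$. We estimate three parts of $D_n(s,t)$.

First, the blocks that are not large contribute variance at most $b^2\sum M=O(J)$ to either process, since $M$ decreases geometrically in $q$.

Second, at most $J^2/2$ levels with $p\ge0$ are large, and at most $J$ with $p=-1$. By (0.7), the $\xi_R$ contribute variance at most $J^2\beta_2(b)/2+O(J)$.

Third, there are the conditional means. They vanish for $p=-1$. For $p\ge0$, let $n_{pq}$ be the number of points in the block, and let $S_{pq}$ and $S'_{pq}$ be the sums of $g_p(i/n)$ and $g'_q(x_i)$ over these points. With $0/0=0$, the conditional mean is

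$$\theta_{pq}=S_{pq}S'_{pq}/n_{pq}.\tag{0.8}$$

Given the first $q$ digits, $S_{pq}$ and $n_{pq}$ are known, while the $g'_q(x_i)$ are independent and centered. Terms with different $q$ are therefore orthogonal, and for $p\le p'$,

$$|E\theta_{pq}\theta_{p'q}|\le E\big(|S_{pq}S_{p'q}|/n_{pq}\big)\le\sqrt8\,b^{-(p'-p)/2}.$$

The last step uses $ES_{pq}^2\le En_{pq}$ and $E(S_{pq}/n_{pq})^2\le8/En_{pq}$. The second of these follows from the first, from $|S_{pq}|\le n_{pq}$, and from Chebyshev's bound for the event $n_{pq}<En_{pq}/2$. So the conditional means contribute variance at most $C^2J^2$, with $C$ absolute.

Altogether, uniformly in $(s,t)$,

$$\big(ED_n(s,t)^2\big)^{1/2}\le J\sqrt{\beta_2(b)/2}+CJ+O(\sqrt J).$$

Divide by $\log n=J\log b$, and let $J\to\infty$ and then $b\to\infty$. This gives the upper bound in (0.1).

For (0.2), use only the blocks with $p=-1$, which are defined for every $n$. At most $\log n/\log b$ levels are large, the other levels contribute $O(1)$, and the conditional means vanish. The bound follows from (0.7) with $d=1$. ∎

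**Proof of Theorem 2 and of the lower bounds in Theorem 1.** Let $d=2$. From now on put $\mu_k=(2\pi)^{2d}[k]^2$, and let $X_k=\widehat G_n(\bar e_k)$. All frequencies range over $\Lambda$. For large $n$, each of the families $(X_k)$ and $(Y_k)$ is centered and orthonormal. Moreover $EX_kX_lX_m=n^{-1/2}$ when $k+l+m=0$. Define

$$F(X)=\sum_{k+l+m=0}\frac{X_kX_lX_m}{\mu_k+\mu_l+\mu_m},\qquad T_k=\sum_{l+m=k}\frac{Y_lY_m}{\mu_k+\mu_l+\mu_m},$$

and $\Sigma=\sum_{k+l+m=0}(\mu_k+\mu_l+\mu_m)^{-1}$. Then $\sqrt n\,EF(X)=\Sigma$ and $EF(Y)=0$.

By (0.4), each shell contributes $O(1)$ to $\Sigma$, and only shells with $[r]\le Cn/\log^4n$ contribute at all. If $[r]\le n/(4\log^4n)$ and all $r_j$ are large, the contribution is $(2\pi)^{-2d}$ times a Riemann sum for the first integral in (0.5). Both families of shells have $(1+o(1))(\log_2n)^d/d!$ members. Hence $\Sigma\sim6c_d\log^dn$.

By Wick's formula the $T_k$ are orthogonal, with $E|T_k|^2=2\sum_{l+m=k}(\mu_k+\mu_l+\mu_m)^{-2}$. By symmetry,

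$$\sum_k\mu_kE|T_k|^2=\tfrac23\Sigma.\tag{0.9}$$

Put $\tau_k=(2\pi\mathrm i)^d[k]$. Then $\Gamma_n=\frac12\sum_k\bar\tau_kT_ke_k$, so $E\|\Gamma_n\|_n^2=\Sigma/6$.

Let $\widehat D(k)$ be the coefficients of $D_n$ along the $e_k$, which are orthonormal for $\|\cdot\|_n$. Let $\widehat D_1(k_2)$ be the Fourier coefficients of $D_n(1,\cdot)$. Integration by parts in $t$ and summation by parts in $s$ give

$$\sqrt n(X_k-Y_k)=\tau'_k\widehat D(k)+2\pi\mathrm ik_2\widehat D_1(k_2),\tag{0.10}$$

where $\tau'_k=2\pi\mathrm ik_2\,n(1-e^{-2\pi\mathrm ik_1/n})=\tau_k(1+O(\log^{-4}n))$. By Bessel's inequality, the convergence of $\sum k_1^{-2}$ and the hypothesis,

$$n\sum_kE|X_k-Y_k|^2/\mu_k=O(\log^2n).\tag{0.11}$$

We now linearize $F$ at $Y$. For $\theta>0$ define the real random function $X^\theta=\sum_ke^{-\theta\mu_k}X_ke_k$, and define $Y^\theta$ in the same way. Then $F(X)=\int_0^\infty\int_{[0,1]^d}(X^\theta)^3\,d\theta$, and therefore

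$$F(X)-F(Y)-3\sum_k(X_k-Y_k)\overline{T_k}=\int_0^\infty\!\!\int_{[0,1]^d}(X^\theta-Y^\theta)^2(X^\theta+2Y^\theta)\,d\theta.$$

At each point, $X^\theta$ and $Y^\theta$ have variance $v_\theta^2=\sum_ke^{-2\theta\mu_k}\le e^{-2\theta}\#\Lambda$, and $\#\Lambda=O(n/\log^3n)$. The variable $X^\theta$ is a sum of independent centered terms bounded by $v_\theta(\#\Lambda/n)^{1/2}\le v_\theta$. By Bernstein's inequality, $X^\theta/v_\theta$ has a uniform exponential tail, as does the Gaussian variable $Y^\theta/v_\theta$. Truncating both at a multiple of $\log n$ gives

$$E(X^\theta-Y^\theta)^2|X^\theta+2Y^\theta|\le Cv_\theta\log n\;E(X^\theta-Y^\theta)^2+Cv_\theta^3n^{-2}.$$

Integrate this bound, using Parseval's identity and (0.11). The result is

$$3E\sum_k\sqrt n(X_k-Y_k)\overline{T_k}=\Sigma+O(\log^{3/2}n).\tag{0.12}$$

Now insert (0.10). By (0.4),

$$\sum_kk_2^2E|T_k|^2\le C\sum_{l,m}\rho_1^{-4}\rho_2^{-2}=O(\log n).$$

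Since the $T_k$ are orthogonal, the Cauchy-Schwarz inequality shows that the terms with $\widehat D_1$ contribute $O(\log^{3/2}n)$. By (0.9), replacing $\tau'_k$ by $\tau_k$ costs $o(1)$. Thus (0.12) says that $E\langle D_n,\Gamma_n\rangle_n=\Sigma/6+o(\log^2n)$. Expanding $E\|D_n-\Gamma_n\|_n^2$ proves Theorem 2.

By the upper bound, Theorem 2 applies to couplings that nearly attain the infimum in (0.1). Since $\sup_{s,t}ED_n(s,t)^2\ge E\|D_n\|_n^2$, this proves (0.1).

For (0.2), repeat the argument with $d=1$, $e_k(t)=e^{2\pi\mathrm ikt}$ and couplings satisfying $\sup_tED_n(1,t)^2=O(\log n)$. Identity (0.10) becomes $\sqrt n(X_k-Y_k)=\tau_k\widehat D_1(k)$. The bound in (0.11) becomes $O(\log n)$, and the remainder in (0.12) becomes $o(\log n)$. The Cauchy-Schwarz inequality and (0.9) then give $E\int D_n(1,t)^2dt\ge(1+o(1))\Sigma/6$, as required. ∎

**Proof of Theorem 3.** *Lower bound.* Fix $\nu$. The functions $\psi_k=\lambda_k^{-1}\int\langle f,\psi_k\rangle f\,d\nu$ are continuous, and the functions $f\mapsto\lambda_k^{-1/2}\langle f,\psi_k\rangle$ are orthonormal in $L^2(\nu)$. Restrict all indices to a finite set, and let $\Phi'$ be the corresponding partial sum of $\Phi(\nu)$. By Bessel's inequality, every coupling satisfies

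$$\sup_{f\in\mathcal F}ED_n(f)^2\ge\mathcal E_n:=\sum_k\lambda_kED_n(\psi_k)^2.$$

We may assume that $\mathcal E_n$ is bounded. Put $X_k=\widehat G_n(\psi_k)$, $Y_k=n^{-1/2}K_n(\psi_k)$ and

$$F(X)=\sum_{k,l,m}\frac{\kappa_{klm}X_kX_lX_m}{\lambda_k^{-1}+\lambda_l^{-1}+\lambda_m^{-1}}.$$

By convergence of Riemann sums, $\sqrt n\,EF(X)\to6\Phi'$ and $\sum_k\lambda_k^{-1}\operatorname{Var}\partial_kF(Y)\to36\Phi'$. Also $EF(Y)=0$. Truncation as above shows that the remainder in the linearization of $F$ at $Y$ has mean $O(n^{-1}\log n)$. Therefore $E\sum_kD_n(\psi_k)\partial_kF(Y)\to6\Phi'$. The $D_n(\psi_k)$ are centered, so the Cauchy-Schwarz inequality gives $\liminf\mathcal E_n\ge\Phi'$. Hence $\liminf n\mathcal R_n(\mathcal F)\ge\Phi(\nu)$.

*The dual problem.* Expand $f\in H$ in products of Haar functions. Let $f_{pq}$ be its component of level $(p,q)$, where $p=-1$ stands for the constant function of $s$. Let $\mathcal X$ be the space with norm

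$$\|f\|_*=\sum_{p,q}2^{(p+q)/2}\|f_{pq}\|_2,$$

and note that $\|f\|_\infty\le C\|f\|_*$. For $f\in\mathcal F$, a mixed difference within a rectangle $I\times T$ is at most

$$C\min\big(|I||T|^{\alpha-1},|T||I|^{\alpha-1}\big)\le C(|I||T|)^{\alpha/2}.\tag{0.13}$$

A simple difference in $t$ is at most $C|T|$. It follows that $\|f_{pq}\|_2\le C2^{-\alpha(p+q)/2}$. Thus $\mathcal F$ is compact in $\mathcal X$. If $P_b$ denotes averaging over the $b\times b$ grid, with $b$ a power of two, then $P_bf\to f$ in $\mathcal X$ uniformly on $\mathcal F$.

Let $\mathcal A$ be the convex set of bounded linear maps $f\mapsto A_f$, from $\mathcal X$ to the symmetric Hilbert-Schmidt operators on $H$, that satisfy $\langle A_ff,f\rangle=\frac16\int f^3$. We claim that $\mathcal A$ is nonempty and that

$$\inf_{A\in\mathcal A}\ \sup_{f\in\mathcal F}2\|A_f\|_{HS}^2\le\sup_\nu\Phi(\nu).\tag{0.14}$$

Suppose that three orthonormal Haar products $\chi,\chi',\chi''$ have a nonzero triple integral. In each variable, two of the factors coincide and the third is constant on their support. So the number $\ell$ of products that have maximal level in both variables is at least one. Put $\langle A_\chi\chi',\chi''\rangle=(2\ell)^{-1}\int\chi\chi'\chi''$ if $\chi$ is among these, and zero otherwise. The cubic identity follows by symmetrization. For $\chi$ of level $(p,q)$, summing geometric series over the coarser factors gives $\|A_\chi\|_{HS}^2\le C2^{p+q}$. Different $\chi$ of the same level involve disjoint sets of pairs $(\chi',\chi'')$. Hence $A$ is bounded on $\mathcal X$ and belongs to $\mathcal A$.

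The function $2\int\|A_f\|_{HS}^2d\nu$ is convex and continuous in $A$. It is affine and continuous in $\nu$, which ranges over a compact convex set. By Sion's minimax theorem [11], it suffices to prove that its infimum over $A$ is at most $\Phi(\nu)$ for each $\nu$. Parseval's identity in $L^2(\nu)$, applied to $A_{P_bf}$ and passed to the limit, gives

$$\int\|A_f\|_{HS}^2\,d\nu=\sum_k\lambda_k\|A_{\psi_k}\|_{HS}^2<\infty.$$

Complete $(\psi_k)$ to a basis of $H$, giving the new vectors eigenvalue zero. We remain in $\mathcal A$ if we add to the entries $\langle A_{\psi_k}\psi_l,\psi_m\rangle$ a finitely supported array that is symmetric in $l,m$ and has zero cyclic sums.

If the three eigenvalues are positive, the cyclic sum of the entries is $\kappa_{klm}/2$, by polarization. We may then replace the entries by

$$\tfrac12\kappa_{klm}\lambda_k^{-1}\big/\big(\lambda_k^{-1}+\lambda_l^{-1}+\lambda_m^{-1}\big).$$

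If one eigenvalue is zero, we may cancel the entries with $\lambda_k>0$ and compensate in those with $\lambda_k=0$, at no cost. Do this on increasing finite sets of triples. The modified entries cost at most $\Phi(\nu)$, and the cost of the others tends to zero. This proves (0.14).

*The coupling.* Fix $A\in\mathcal A$ and $b=2^r$. For a dyadic interval $I$, let $n_I$ be the number of points $i/n$ in it, so that $|n_I-n|I||\le1$.

The counts in the $b\times b$ grid form a table for $V=\mathbb R^b\otimes V_1$, with $M=n/b^2$ and $y\to0$. Identify arrays with step functions, and define an admissible $Q$ by

$$\langle a,Q(z,z')\rangle=b^2\langle A_az,z'\rangle_H,\qquad Q(z,y)=\tfrac14\Pi(zy)\qquad(a,z,z'\in V,\ y\perp V).$$

Take $Z$ from Lemma 1. Define $K_n$ on these step functions by multiplying the row of $Z$ that belongs to $I$ by $(n_I/b)^{1/2}=\sqrt M+o(1)$.

Let $\bar f$ be the array of cell means of $f$, with $s$ restricted to the points $i/n$. As $n\to\infty$ it converges to $P_bf$, uniformly on $\mathcal F$. Summation by parts writes $\langle\bar f,U\rangle$ as a combination of the independent coordinates of $U$. Of the coefficients, $O(b^2)$ are mixed differences of size $O(b^{-\alpha})$, and $O(b)$ are simple differences of size $O(1/b)$. Hence

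$$\limsup_n\ \sup_{f\in\mathcal F}\|D_n(\bar f)\|_2\le\sup_{f\in\mathcal F}\sqrt2\,\|A_{P_bf}\|_{HS}+C(b^{1-\alpha}+b^{-1/2}).\tag{0.15}$$

For the rest of $f$ we use the dyadic blocks $R=I\times T$ of the levels $(p,q)$ with $\max(p,q)\ge r$. Let $I'$ and $T'$ be the left halves of $I$ and $T$, and put

$$g_R=\big(1_{I'}-(n_{I'}/n_I)1_I\big)\otimes\big(1_{T'}-\tfrac121_T\big).$$

The first factor is replaced by $1$ for $p=-1$. Intervals $I$ with a half that contains no point $i/n$ are omitted. These functions are orthogonal on $\{i/n\}\times[0,1]$, and $f-\bar f=\sum_Rc_Rg_R$. The coefficient $c_R$ is a mixed difference of cell means, or a simple difference if $p=-1$. By (0.13), $|c_R|\le C2^{-\alpha(p+q)/2}$.

Treat these blocks as in the proof of Theorem 1, with base two, adding the initial table and its normal vector to the past. Each $N_R$ is still conditionally a table. For $q\ge r$ the initial table is known from the first $q$ digits. For $q<r\le p$ it is unchanged by permutations within $R$, and it supplies the second margin when $p=r$.

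Apply Lemma 1 with $M$ equal to $n$ times the area of a cell. Draw $Z_R$ independently if $M$ is below an absolute constant or if $|y|>\log M$. The space $V$ is now one-dimensional, and we let $K_n(g_R)$ be $Z_R$ rescaled to the correct variance. The cell means differ from $M$ by at most one, so $E|y|^4\le C$ for $M\ge1$, and $|y|>\log M$ remains negligible. The two halves of $I$ contain the same number of points $i/n$ up to one. This imbalance changes the statistic $\sqrt n\,\widehat G_n(g_R)$ and its standard deviation by $O(1)$. Therefore $ED_n(g_R)^2\le C$, with $C$ absolute.

Split $D_n(g_R)$ into a martingale difference and a conditional mean, which is zero or has the form (0.8). Within one level the martingale differences are orthogonal. So are the conditional means, by conditioning on the first $q$ digits. A level has $O(2^{p+q})$ blocks, so

$$\|D_n(f-\bar f)\|_2\le C\sum_{\max(p,q)\ge r}2^{(1-\alpha)(p+q)/2}\le C'b^{(1-\alpha)/2},$$

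with constants depending only on $\mathcal F$ and $\alpha$. Add this to (0.15) and let $b\to\infty$. We obtain

$$\limsup_n\ n\,\mathcal R_n(\mathcal F)\le\sup_{f\in\mathcal F}2\|A_f\|_{HS}^2<\infty$$

for every $A\in\mathcal A$. Together with (0.14) and the lower bound, this proves the theorem. ∎
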